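\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.75cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hDelta}{\widehat{\Delta}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{\textbf{Optimal Estimation of Change\\ in a Population of Drifting Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large population makes it possible to learn how individual changes are distributed more accurately than any one change can be measured. Known optimal rates for this task rely on exact replication: an individual's parameter must stay fixed except at one known time. We remove this assumption. Each of $N$ individuals has its own unknown path $p\in[0,1]^d$, and we observe $\Bin(t,p_j)$ in wave $j$. The change is a weighted sum of the $p_j$ with weights $w$, and the paths are restricted only by a budget $Q$ on $\sum_j|p_j-p_{j-1}|^{t+1}$. We prove that the minimax error for the distribution of change (in Wasserstein-1 distance) and for its $\ell_1$-magnitude is, up to absolute constants,
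\[
\frac{\|w\|_{t+1,Q}}{t}+\frac{\|w\|_2}{\sqrt{t\log N}}+\frac{\|w\|_1}{\sqrt N},
\]
where $\|w\|_{t+1,Q}$ is the $\ell_{t+1}$-norm of the $Q$ largest weights. This holds for all $N,d,t,Q$ and all $w$ with at most $Q$ monotone runs, and one estimator attains it without knowing $Q$. In particular, the optimal rate for a before--after comparison needs \emph{no replication at all}: it persists when every toss has a different bias, along individual paths as rough as Brownian motion. For unrestricted paths the limit of identification is $d^{-t/(t+1)}/t$. Estimating change can be polynomially easier than estimating the joint distribution, and plugging in the joint maximum likelihood estimator is then suboptimal.
\end{abstract}

\section{Introduction}

Longitudinal studies often ask how a change is distributed over a population. Suppose that we record, month by month, whether each member of a large cohort is employed, and that a training program starts halfway through the record. For each person, the quantity of interest is the average probability of employment after the program minus the average before it. With $T$ binary observations, one person's change is measured with error of order $1/\sqrt T$. The histogram of these noisy changes has a worst-case error at least as large, however many people are followed.

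Vinayak, Kong and Kakade~\cite{VKK} showed that one can do better. In their model each person has one parameter before the event and one after it. For $T\le N^{1/8-\epsilon}$, they proved that the distribution of change and its $\ell_1$-magnitude have minimax error of order $1/T+1/\sqrt{T\log N}$. They attain this by computing the maximum likelihood estimator (MLE) of the joint distribution of the two parameters, whose minimax error is of the same order.

The gain over the histogram comes from tossing the \emph{same} coin many times. Yet a parameter that can change at the event can usually change between any two observations, at times that differ from person to person. Such drift can remove the gain entirely. Consider one population in which every toss is fair, and another in which each person follows a predetermined sequence of zeros and ones, all sequences being equally common. The two produce identical data. In the first nobody changes, and in the second the typical change is $1/\sqrt T$.

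\paragraph{Our Contributions:} We determine \emph{how much drift the estimation of change can tolerate, and how much replication it needs}.
\begin{itemize}[leftmargin=*]
\item We prove information theoretic lower bounds for any number of waves, tosses and individuals. They reveal an identification limit governed by the $(t+1)$-variation of the paths.
\item We construct an estimator that matches these bounds up to absolute constants. It adapts to the amount of drift, and it needs only independent observations of bounded variance.
\item We show that, under drift, the joint distribution can be polynomially harder to learn than the change, and that the two step MLE can lose its whole advantage over the histogram.
\end{itemize}
The proofs also give a dimension-free theorem of Jackson--Bernstein type for polynomials of bounded degree in each variable (Theorem~\ref{thm:approx}).

\subsection{Problem Setup and Summary of Results}

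There are $N\ge2$ individuals and $d\ge1$ waves. Individual $i$ has a path $p_i=(p_{i1},\dots,p_{id})$, drawn independently from an unknown distribution $R$ on $[0,1]^d$. Given the paths, we observe independent counts $X_{ij}\sim\Bin(t,p_{ij})$, where $t\ge1$. We write $T=dt$ and drop the index $i$ when discussing one individual. The drift of a path is measured by
\[
V(p):=\sum_{j=2}^d|p_j-p_{j-1}|^{t+1}.
\]
For even $d$, the \emph{before--after change} is the average of $p_j$ over the last $d/2$ waves minus the average over the first $d/2$.

\begin{theorem}(Informal)\label{thm:informal}
Let $1\le Q\le d$. Over populations with $V(p)\le Q$, the minimax errors for the distribution and for the $\ell_1$-magnitude of the before--after change are both
\[
\Theta\left(\frac{Q^{1/(t+1)}}{T}+\frac1{\sqrt{T\log N}}+\frac1{\sqrt N}\right).
\]
\end{theorem}

This has the following consequences.
\begin{itemize}[leftmargin=*]
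\item \emph{Replication is unnecessary.} With one toss per wave and bounded quadratic variation, the rate is the same as for parameters that are constant on each side of the event. This covers monotone trends, a bounded number of jumps at unknown individual times, and Brownian paths.
\item \emph{The tolerance for drift is sharp.} With $t=1$ and $N\ge T\log T$, drift leaves the rate unchanged exactly when $Q=O(1+T/\log N)$. At $Q=d$ the histogram is optimal.
\item \emph{Two tosses per wave compensate for arbitrary drift}, as long as $\log N\le T^{1/3}$. With unlimited $N$ and unrestricted paths, the errors for $t=1,2,3,\dots$ have orders $d^{-1/2},d^{-2/3},d^{-3/4},\dots$
\item The case $d=2$ is the problem of~\cite{VKK}, with no restriction relating $t$ and $N$.
\end{itemize}

\subsection{Related Works}

\paragraph{Populations of parameters:} Recovering a binomial mixing distribution goes back to Lord's work on test scores~\cite{Lord}. The Wasserstein rates $1/t$ and $1/\sqrt{t\log N}$ are due to Tian et al.~\cite{TKV} and Vinayak et al.~\cite{VKVK}, and Musco et al.~\cite{MMRS} widened the range of $t$. Liu~\cite[Eq.~(8)]{Liu} gives the rate $1/t+1/\sqrt{t\log N}+1/\sqrt N$ for all $t$ and $N$, and extends it to i.i.d.\ measurements of bounded variance through multi-affine statistics. That is the case $d=1$ of our result for the distribution. Testing and smooth mixing densities are studied in~\cite{KWB,LK}. The closest work to ours is~\cite{VKK}. In all of these papers the observations on an individual form one or two groups of exact replicates.

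\paragraph{Heterogeneous panels:} Okui and Yanagi~\cite{OY} and Jochmans and Weidner~\cite{JW} study the distribution of noisily estimated individual effects. They remove leading bias terms under smoothness assumptions, using stationarity or information on the noise variances. Here the target may have atoms, and the noise variances vary in an unknown way over individuals and time.

\paragraph{Polynomial approximation:} The duality between best approximation and moment matching is a standard source of lower bounds~\cite{LNS,CL}. Our proof for the term $\|w\|_2/\sqrt{t\log N}$ is that standard argument. The identification term requires approximation in many variables with a bound on each individual degree, whereas Jackson-type results such as~\cite{IVX} bound the total degree. We are not aware of an earlier form of Theorem~\ref{thm:approx}.

\paragraph{Tools:} Lemma~\ref{lem:influence} is a many-parameter, integrated form of the Margulis--Russo formula~\cite{Russo}. Treating neighbouring observations as approximate replicates is the idea behind difference-based variance estimation~\cite{Rice}, which we carry to all orders. Our block decomposition is modelled on parking functions~\cite{KW}. The last two steps of the estimator are variants of kernel deconvolution~\cite{CH} and of Lepski's method~\cite{Lepski}.

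\section{Main Results}

Throughout, $c$ and $C$, with or without subscripts, are positive absolute constants. We put $m:=t+1$ and use centred parameters $x_j:=p_j-\frac12$. Fix nonzero weights $w\in\mathbb R^d$ and let $A:=\|w\|_1$.

\begin{definition}(\textbf{Distribution and Magnitude of Change})
The change of an individual is $\delta:=\langle w,x\rangle$, which equals $\langle w,p\rangle$ when the weights sum to zero. Its distribution under $R$ is denoted by $\Delta_R$ and is supported on $I:=[-A/2,A/2]$. The $\ell_1$-magnitude of a distribution $\Delta$ is $\|\Delta\|_1:=\int|u|\,d\Delta(u)$.
\end{definition}

\begin{definition}(\textbf{Drift Class})
For an integer $Q\ge1$, let $\cR_Q$ be the set of distributions on $[0,1]^d$ with $\E\exp(V(p)/Q)\le e$.
\end{definition}

This class contains every $R$ under which $V\le Q$ almost surely. In particular it allows all paths of total variation at most $Q$, and $\cR_d$ contains all distributions. Brownian motion reflected in $[0,1]$ and sampled at times $j/d$ belongs to $\cR_3$, since $V$ is then dominated by $\chi^2_d/d$.

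\paragraph{Goal:} We estimate $\|\Delta_R\|_1$ in absolute error and $\Delta_R$ in the Wasserstein-1 distance $W_1$, which is the $L^1$ distance between distribution functions. Since $|u|$ is 1-Lipschitz,
\begin{equation}\label{eq:compare}
\big|\|\Delta\|_1-\|\Delta'\|_1\big|\le W_1(\Delta,\Delta').
\end{equation}
Let $\|w\|_{m,Q}$ be the $\ell_m$-norm of the $\min\{Q,d\}$ entries of $w$ that are largest in absolute value, and set
\[
\rho_Q:=\frac{\|w\|_{t+1,Q}}{t}+\frac{\|w\|_2}{\sqrt{t\log N}}+\frac{\|w\|_1}{\sqrt N}.
\]

\subsection{Information Theoretic Lower Bounds}

We say that $w$ has \emph{at most $Q$ monotone runs} if there are indices $1=j_0\le\dots\le j_Q=d$ such that $w$ is monotone on each $[j_{l-1},j_l]$. Time averages, before--after comparisons and linear trends have one run. For unrestricted paths ($Q=d$), every $w$ qualifies.

\begin{theorem}\label{thm:lower}
If $w$ has at most $Q$ monotone runs, then
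\[
\inf_{\hDelta}\sup_{R\in\cR_Q}\E\,W_1(\hDelta,\Delta_R)\ \ge\ \inf_{\zeta}\sup_{R\in\cR_Q}\E\,\big|\zeta-\|\Delta_R\|_1\big|\ \ge\ c\,\rho_Q,
\]
where the infima are over all estimators. The same holds over populations with $V\le Q$ almost surely.
\end{theorem}

Call a polynomial in $x$ \emph{estimable} if it has degree at most $t$ in each variable. These are exactly the expectations of statistics of one individual. The first term of $\rho_Q$ comes from the following result.

\begin{theorem}(Approximation by Estimable Polynomials)\label{thm:approx}
For all $d$, $t$ and $w$, in the uniform norm on $[-\frac12,\frac12]^d$:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item Every estimable polynomial is at distance at least $c\|w\|_{t+1}/t$ from $|\langle w,x\rangle|$.
\item For every 1-Lipschitz $f$, some estimable polynomial is within $C\|w\|_{t+1}/t$ of $f(\langle w,x\rangle)$.
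\end{enumerate}
\end{theorem}

\subsection{Estimators for the Distribution and the Magnitude of Change}\label{sec:est}

We estimate the characteristic function of $\delta$ directly and invert it. Fix $\tau:=10^{-8}$.

\paragraph{Step 1: Unbiased statistics.} Let $Y_{j1},\dots,Y_{jt}$ be an individual's tosses in wave $j$. For an estimable $P$, form $\widehat P$ by replacing each power $x_j^n$, in each monomial, with
\[
\binom tn^{-1}\sum_{|S|=n}\ \prod_{r\in S}\big(Y_{jr}-\tfrac12\big).
\]
Then $\widehat P$ depends only on the counts, and $\E[\widehat P\mid p]=P(x)$.

\paragraph{Step 2: Borrowing tosses from nearby waves.} When $t=1$, the monomial $x_3^2$ is not estimable, but $x_3^2-(x_3-x_2)(x_3-x_1)$ is. The next lemma generalizes this, and its proof gives an explicit formula. Write $\osc(x):=\max_lx_l-\min_lx_l$.

\begin{lemma}\label{lem:borrow}
Let $M$ be a monomial of degree $n$ in $k$ variables, with $1\le n\le(k-1)t$. There is a real estimable polynomial $[M]$ in these variables, homogeneous of degree $n$, whose coefficients have absolute sum at most $9^n$, such that
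\[
|M(x)-[M](x)|\le 9^n\osc(x)^{m}\qquad\text{on }[-\tfrac12,\tfrac12]^k.
\]
\end{lemma}

\paragraph{Step 3: An estimable substitute for $e^{\ii\omega\delta}$.} Put $\theta_l:=\ii\omega w_l$, set $\theta_l=x_l=0$ for $l\le0$, and let
\[
\Phi_j:=\exp\Big(\sum_{l\le j}\theta_lx_l\Big)=\sum_\nu\frac{\theta^\nu x^\nu}{\nu!},
\]
where $\nu$ ranges over multi-indices supported on $\{1,\dots,j\}$. For $j\ge1$, read $\nu$ backwards from $j$. Stop at length $k=1$ if $\nu_j\le t$. Otherwise stop at the first $k\ge2$ with $\nu_j+\dots+\nu_{j-k+1}\le(k-1)t$. Let $\cN_{j,k}$ be the finite set of blocks $(\nu_{j-k+1},\dots,\nu_j)$ on which we stop at length $k$. Then $\cN_{j,2}$ is empty, and
\begin{equation}\label{eq:block}
\nu_j\ge m,\qquad (k-2)t<|\nu|\le(k-1)t\qquad(\nu\in\cN_{j,k},\ k\ge3).
\end{equation}
Grouping the series by its block gives
\begin{equation}\label{eq:renewal}
\Phi_j=\sum_{k\ge1}H_{j,k}\Phi_{j-k},\qquad H_{j,k}:=\sum_{\nu\in\cN_{j,k}}\frac{\theta^\nu}{\nu!}x^\nu .
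\end{equation}
Let $B_{j,k}:=H_{j,k}$ for $k\le2$. For $k\ge3$, obtain $B_{j,k}$ from $H_{j,k}$ by replacing $x^\nu$ with $[x^\nu]$. Here Lemma~\ref{lem:borrow} is applied in the $k$ variables $x_{j-k+1},\dots,x_j$, and those with index at most $0$ are then set to zero. Define
\begin{equation}\label{eq:P}
P_j:=\sum_{k\ge1}B_{j,k}P_{j-k}\quad(j\ge1),\qquad P_j:=1\quad(j\le0).
\end{equation}
The sum is finite: for $k\ge j+2$, each $[x^\nu]$ is estimable in $j$ variables and homogeneous of degree above $jt$, so it vanishes. The factors $B_{j,k}$ and $P_{j-k}$ involve disjoint waves, so $P_j$ is estimable. We set $G(\omega):=\widehat{P_d}$. This is a polynomial in $\ii\omega$ with real coefficients, and $G(0)=1$.

\paragraph{Step 4: Inversion.} Fix an even Schwartz probability density $K$ whose characteristic function $\phi$ is supported in $[-1,1]$. For one individual and $h>0$, let
\[
F_h(u):=\int_{-\infty}^u\frac1{2\pi}\int e^{-\ii\omega v}\phi(h\omega)G(\omega)\,d\omega\,dv .
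\]
Let $\bar F_h$ be the average of these real functions over the $N$ individuals.

\paragraph{Step 5: Combining bandwidths.} Let $\|\cdot\|$ be the norm of $L^1(I)$, and let $\clip_r(f):=f\cdot\min\{1,r/\|f\|\}$. Put $h_l:=3\cdot2^l\rho_1/\tau$ for $0\le l\le\bar l:=\lceil\log_2(3\sqrt N)\rceil$. With $C_1$ the absolute constant of Lemma~\ref{lem:band}, define
\[
\widetilde F:=\bar F_{h_{\bar l}}+\sum_{l=0}^{\bar l-1}\clip_{3C_1h_l}\big(\bar F_{h_l}-\bar F_{h_{l+1}}\big).
\]
Truncate the values of $\widetilde F$ to $[0,1]$ and take the increasing rearrangement on $I$. Our estimator $\hDelta$ is the distribution on $I$ with this distribution function. None of these steps uses $Q$.

\begin{theorem}(Estimation of the Distribution of Change)\label{thm:upper}
For every $w$, every $Q\ge1$ and every $R\in\cR_Q$,
\[
\E\,\big|\|\hDelta\|_1-\|\Delta_R\|_1\big|\ \le\ \E\,W_1(\hDelta,\Delta_R)\ \le\ C\rho_Q.
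\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} with $w_j=\mp2/d$ give Theorem~\ref{thm:informal}. We next compare this rate with what can be achieved through the joint distribution.

\begin{proposition}(Limits of the Two Step Approach)\label{prop:twostep}
Consider the before--after change with $t=1$ and large even $d$. Over $\cR_2$, each of the following has worst-case expected error at least $c/\sqrt d$:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item any estimator of $\Delta_R$ or $\|\Delta_R\|_1$ that uses only each individual's before and after totals, as those of~\cite{VKK} do;
\item the plug-in estimators from the MLE over all distributions on $[0,1]^d$, if $N\le2^{d/4}$;
\item any estimator of $R$, in Wasserstein-1 distance with ground metric $d^{-1}\|p-p'\|_1$.
\end{enumerate}
\end{proposition}

In contrast, the error of $\hDelta$ is $o(1/\sqrt d)$ whenever $d\to\infty$ and $N/d\to\infty$, and it is $O(1/d)$ when $N=\lfloor2^{d/4}\rfloor$.

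\begin{remark}\label{rem:general}\textbf{Beyond coins:}
Suppose that, given an individual's latent type, the $Y_{jr}$ are independent real variables with mean $p_j$ and variance at most $1$. Their laws may be unknown and may vary over individuals and time. The same estimator satisfies Theorem~\ref{thm:upper}, because Appendix~\ref{app:upper} uses nothing else.
\end{remark}

\begin{remark}\textbf{Scope:}
The lower bound needs some condition on $w$. If $t=1$, $d$ is even and $w_j=(-1)^j/d$, then $|\delta|\le\sqrt{V/d}$, so $N^{-1/2}$ cannot be a lower bound when $d\gg QN$. Our results concern statistical rates. The constants are far from optimized, and we make no claim about running time or numerical performance.
\end{remark}

\section{Proof Sketches for Main Results}

Complete proofs are in the appendices.

\paragraph{Proof sketch for the lower bounds:} The main difficulty is Theorem~\ref{thm:approx}(a). Matching $t$ moments independently in every wave does not suffice for $t\ge2$, because both sums then spread over the larger scale $\|w\|_2$, which smooths out their difference. We argue on the polynomial side instead. An estimable polynomial has zero $m$-th difference in every coordinate. The approximation error must therefore reproduce the $m$-th difference of $|\langle w,x\rangle|$, which after smoothing is proportional to $|w_j|^m$ in coordinate $j$. Lemma~\ref{lem:influence} shows that such differences, when they keep a fixed sign, have a sum over $j$ that is bounded in terms of the uniform error, with no dependence on $d$. This produces $\sum_j|w_j|^{t+1}$.

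\paragraph{Proof sketch for the upper bounds:} The recursions~\eqref{eq:renewal} and~\eqref{eq:P} differ only in blocks of length $k\ge3$. The weight of these blocks decays exponentially in $km$, and the replacement error carries a further factor $\osc^m$. The errors therefore add up to a multiple of $1+V(p)$, rather than of $d$. The same recursion bounds the second moment of $G$, since its factors use disjoint waves. The bias limits $|\omega|$ to order $t/\|w\|_{m,Q}$, and the variance limits it to order $\sqrt{t\log N}/\|w\|_2$. These limits give the first two terms of $\rho_Q$. The third is the error of sampling $N$ individuals.

\appendix

\section{Proofs of Minimax Lower Bounds}

We use three classical facts.
\begin{itemize}[leftmargin=*]
\item \emph{Bernstein's bound}~\cite{Bern}. For $L\ge1$, the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $L$ is at least $c_0/L$.
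\item \emph{Duality} (Hahn--Banach and Riesz). Let $\mathcal V$ be a finite-dimensional space of continuous functions on a compact set, containing the constants. If a continuous $f$ is at uniform distance $\varepsilon>0$ from $\mathcal V$, then there are two probability measures that agree on $\mathcal V$ and whose integrals of $f$ differ by $2\varepsilon$.
\item \emph{Le Cam's bound.} If two laws of the data are within total variation distance $1/2$ and their targets are at distance $g$, then every estimator has expected error at least $g/4$ under one of them.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:approx}(a)}

Let $\Sigma$ be a finite set. For a function of $\xi=(\xi_1,\dots,\xi_d)\in\Sigma^d$, let $\E_j$ denote the uniform average over $\xi_j$ with the other coordinates fixed.

\begin{lemma}\label{lem:influence}
Let $k$ range over a countable set, with weights $\pi_k>0$ summing to $1$. Let $\psi_{jk}:\Sigma\to[-a_k,a_k]$ have mean zero, and let $g_k:\Sigma^d\to[-\gamma_k,\gamma_k]$, where $a_k>0$ and $\sum_ka_k\gamma_k/\pi_k<\infty$. If
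\[
\sum_k\E_j[\psi_{jk}(\xi_j)g_k(\xi)]\ge\lambda_j\qquad\text{for all $j$ and $\xi$},
\]
then $\sum_j\lambda_j\le\sum_ka_k\gamma_k/\pi_k$.
\end{lemma}

\begin{proof}
Let the $u_k$ be independent and uniform on $[-1,1]$. Let $\mu_u$ be the product measure on $\Sigma^d$ whose $j$-th factor has density $1+\sum_k\pi_ku_k\psi_{jk}/a_k$ with respect to the uniform distribution. This density is nonnegative and has mean one. Put $\Gamma_k(u):=\int g_k\,d\mu_u$. By the product rule, and because $\E_j[\cdot]$ does not depend on $\xi_j$,
\[
\frac{\partial\Gamma_k}{\partial u_k}=\frac{\pi_k}{a_k}\sum_j\int\E_j[\psi_{jk}g_k]\,d\mu_u .
\]
Since $|\Gamma_k|\le\gamma_k$, the average of the left side over $u_k$ is at most $\gamma_k$. Average over all of $u$, multiply by $a_k/\pi_k$, and sum over $k$.
\end{proof}

Let $P$ be estimable, with uniform error $\varepsilon$. By fixing coordinates of zero weight and reflecting others, we may assume that all $w_j>0$. Put
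\[
C_2:=\max_{u\in\mathbb C,\ |u|\le3}\big(|u|+|u\cot u|\big),\qquad\kappa:=8C_2.
\]
Restricting $P$ to a coordinate axis and applying Bernstein's bound gives $\varepsilon\ge c_0\|w\|_\infty/(2t)$. This proves the claim if $\|w\|_\infty>\|w\|_m/\kappa$, so assume otherwise. Put $b_j:=w_j/(4m)$, and rescale $w$ and $P$ so that
\[
\sum_jb_j^m=\kappa^m,\qquad\text{and hence}\qquad0<b_j\le1.
\]
Now $\|w\|_m/t\le8\kappa$, so it suffices to prove $\varepsilon\ge c$.

\paragraph{Translating the approximation.} Take $\Sigma=\{\pm1\}^m$, and define
\[
y_j:=b_j\sum_{l=1}^m\xi_{jl},\qquad\chi_j:=\prod_{l=1}^m\xi_{jl},\qquad S(\xi):=\sum_jy_j.
\]
Then $|y_j|\le w_j/4$ and $|S|\le A/4$. Also $\E_j[\chi_jq(y_j)]=0$ for every polynomial $q$ of degree at most $t$.

For $|a|\le A/4$, let $P_a(\xi)$ be the value of $P$ at the point $x_j=y_j/w_j+a/A$. This point lies in the cube and has $\langle w,x\rangle=S+a$. For $|a|>A/4$, let $P_a(\xi):=\operatorname{sign}(a)(S+a)=|S+a|$. In both cases $\E_j[\chi_jP_a]=0$, and $P_a$ is within $\varepsilon$ of $|S+a|$. The function
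\[
z(s,\xi):=|s|-P_{s-S(\xi)}(\xi)
\]
is therefore bounded by $\varepsilon$ and compactly supported in $s$. Since $s+y_j-S(\xi)$ does not depend on $\xi_j$,
\begin{equation}\label{eq:difference}
\E_j[\chi_jz(s+y_j,\xi)]=\E_j[\chi_j|s+y_j|]\qquad\text{for all }s,j,\xi.
\end{equation}

\paragraph{Passing to frequencies.} Let $Z(\omega,\xi):=\int z(s,\xi)e^{-\ii\omega s}ds$. The right side of~\eqref{eq:difference} has compact support, and its distributional second derivative has Fourier transform $2\E_j[\chi_je^{\ii\omega y_j}]=2(\ii\sin b_j\omega)^m$. Hence, for $0<\omega\le1$,
\[
\E_j[\chi_je^{\ii\omega y_j}Z(\omega,\xi)]=-2\omega^{-2}(\ii\sin b_j\omega)^m.
\]
Multiplying by $(b_j\omega/(\ii\sin b_j\omega))^m$ gives
\begin{equation}\label{eq:freq}
\E_j[\Psi_j(\omega,\xi_j)Z(\omega,\xi)]=-2b_j^m\omega^{m-2},\qquad
\Psi_j:=\prod_{l=1}^m\big(b_j\omega-\ii\xi_{jl}\,b_j\omega\cot b_j\omega\big).
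\end{equation}
The function $\Psi_j$ is analytic in $|\omega|<\pi$, is bounded by $C_2^m$ on $|\omega|\le3$, and satisfies $\E_j\Psi_j=(b_j\omega)^m$. By Cauchy's estimates,
\[
\Psi_j=\sum_{k\ge0}\psi_{jk}(\xi_j)\omega^k,\qquad|\psi_{jk}|\le C_2^m3^{-k},\qquad\E_j\psi_{jk}=b_j^m\mathbf 1\{k=m\}.
\]

Fix a smooth function $\beta$ supported in $[\frac12,1]$ with $\int2\beta(\omega)\omega^{-2}d\omega=1$. Let
\[
f_k(\omega):=\beta(\omega)\omega^{k-m},\qquad g_k(\xi):=-\int f_k(\omega)Z(\omega,\xi)\,d\omega.
\]
Integrating~\eqref{eq:freq} against $-\beta(\omega)\omega^{-m}$ yields
\begin{equation}\label{eq:key}
\sum_{k\ge0}\E_j[\psi_{jk}g_k]=b_j^m.
\end{equation}
The Fourier transform of $f_k$ is at most $(\|f_k\|_\infty+\|f_k''\|_\infty)/(1+s^2)$ in modulus. Since $|z|\le\varepsilon$, Fubini's theorem gives $|g_k|\le\pi\varepsilon(\|f_k\|_\infty+\|f_k''\|_\infty)$. These norms are at most $C2^m(1+|k-m|)^2$, and $f_m=\beta$. Thus
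\[
|g_m|\le C_3\varepsilon,\qquad|g_k|\le C_3\varepsilon\,8^m(1+k)^2\quad(k\ge0).
\]

\paragraph{Summing over coordinates.} Let $\psi^0_{jk}:=\psi_{jk}-\E_j\psi_{jk}$. By~\eqref{eq:key},
\[
\operatorname{Re}\sum_k\E_j[\psi_{jk}^0g_k]=b_j^m(1-\operatorname{Re}\E_jg_m)\ge b_j^m(1-C_3\varepsilon).
\]
Write $\operatorname{Re}(\psi^0g)=\operatorname{Re}\psi^0\operatorname{Re}g-\operatorname{Im}\psi^0\operatorname{Im}g$. Apply Lemma~\ref{lem:influence}, giving weight $2^{-k-2}$ to each of the two real terms with index $k$. We obtain
\[
\kappa^m(1-C_3\varepsilon)\le\sum_{k\ge0}2\cdot2^{k+2}\cdot2C_2^m3^{-k}\cdot C_3\varepsilon\,8^m(1+k)^2=C_4\kappa^m\varepsilon.
\]
Hence $\varepsilon\ge1/(C_3+C_4)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The first inequality follows from~\eqref{eq:compare}. For the second, we treat the three terms of $\rho_Q$ separately. Note that $V$ is at most the total variation of the path. In particular, $V\le Q$ whenever $p_j$ is a fixed monotone function of $w_j$ with values in $[0,1]$.

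\paragraph{First term.} Set $x_j=0$ outside the $\min\{Q,d\}$ coordinates of largest absolute weight. Then $V\le2\sum_j|x_j|\le Q$. Apply Theorem~\ref{thm:approx}(a) and duality in these coordinates. We obtain two populations that agree on all estimable polynomials and whose magnitudes differ by at least $c\|w\|_{m,Q}/t$. The probability of each count vector is an estimable polynomial, so the two laws of the data coincide. Le Cam's bound applies.

\paragraph{Second term.} Let $L:=\lceil2\log N\rceil+2$. If $\|w\|_2/\sqrt{tL}\le\|w\|_\infty/t$, the first term already gives the bound. Otherwise, consider the paths
\[
x(s):=\frac{s\,w}{2\sqrt t\,\|w\|_2},\qquad|s|\le\sqrt L/e.
\]
They lie in the cube, have $V\le Q$, and have $\delta=s\|w\|_2/(2\sqrt t)$. By Bernstein's bound and duality, there are two distributions of $s$ with the same first $L$ moments whose values of $\E|s|$ differ by at least $c/\sqrt L$. The corresponding magnitudes differ by at least $c\|w\|_2/\sqrt{tL}$.

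Let $\ell_s$ be the likelihood ratio of one individual's tosses under $x(s)$ relative to fair tosses. Under fair tosses,
\[
\E[\ell_s\ell_{s'}]=\prod_j\Big(1+\frac{ss'w_j^2}{t\|w\|_2^2}\Big)^t=\sum_kq_k(ss')^k,\qquad0\le q_k\le\frac1{k!},
\]
by coefficientwise comparison with $e^{ss'}$. The squared $L^2$ distance between the two mixed likelihood ratios is thus at most
\[
4\sum_{k>L}\frac{(L/e^2)^k}{k!}\le4\sum_{k>L}e^{-k}\le4e^{-L}.
\]
The total variation distance is at most $e^{-L/2}\le1/(eN)$ for one individual, and so at most $1/e$ for the sample. Le Cam's bound applies.

\paragraph{Third term.} Mix the path $x=0$ with the path $x=\operatorname{sign}(w)/2$, for which $\delta=A/2$ and $V\le Q$. Give the second path probability $\frac12$ in one population and $\frac12+\frac1{4\sqrt N}$ in the other. The magnitudes differ by $A/(8\sqrt N)$. Even if the $N$ paths are observed, the Kullback--Leibler divergence is at most $1/4$, so the total variation distance is below $1/2$ by Pinsker's inequality. Le Cam's bound completes the proof. \qed

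\subsection{Proof of Proposition~\ref{prop:twostep}}

Let $R_0$ be the point mass at $p\equiv\frac12$, which has zero change.

(a) Draw independent $U,U'\sim\Bin(d/2,\frac12)$. Let $p_j=1$ on the last $U$ waves before the event and the first $U'$ waves after it, and let $p_j=0$ elsewhere. Then $V\le2$, and the totals have the same law as under $R_0$. The magnitude is $2\E|U'-U|/d\ge c/\sqrt d$. Apply Le Cam's bound.

(b) The empirical distribution of the observed vectors $X_i\in\{0,1\}^d$ is the unique maximizer of the likelihood among all laws on $\{0,1\}^d$. It is itself a feasible mixture, so every MLE induces it. A path with a coordinate in $(0,1)$ gives positive probability to two adjacent vertices of the cube. Hence, if no two observed vectors are adjacent, every MLE is supported on the vertices and equals the empirical distribution. Under $R_0$ this fails with probability at most $N^2d2^{-d}\le d2^{-d/2}$. The empirical magnitude $N^{-1}\sum_i|\langle w,X_i\rangle|$ is at most $1$ and has mean at least $c/\sqrt d$. The expected error is therefore at least $c/\sqrt d-d2^{-d/2}$, and~\eqref{eq:compare} transfers this to $W_1$.

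(c) Let the $p_j$ be independent and uniform on $\{\frac12\pm\frac1{2\sqrt d}\}$. Then $V\le1$, the data have the same law as under $R_0$, and the distance from $R_0$ is $1/(2\sqrt d)$. Apply Le Cam's bound. \qed

\section{Proofs of Upper Bounds}\label{app:upper}

We work under the assumptions of Remark~\ref{rem:general}, and write $\E_p$ for expectation given the individual's type. We abbreviate
\[
\Lambda:=\|w\|_{m,Q}\ge\|w\|_\infty,\qquad s_j:=\frac{|\theta_j|}{\tau t}.
\]

\subsection{Proof of Lemma~\ref{lem:borrow}}

For lists $u_1,\dots,u_n$ and $v_1,\dots,v_n$ of variables chosen from $x_1,\dots,x_k$, with repetition allowed, put
\[
\mathcal T(u;v):=\sum_{S\subseteq\{1,\dots,n\},\ |S|\le t}\ \prod_{l\in S}(u_l-v_l)\prod_{l\notin S}v_l.
\]
This polynomial is homogeneous of degree $n$, and its coefficients have absolute sum at most $3^n$. Without the restriction $|S|\le t$, the sum would equal $\prod_lu_l$. Since $\osc(x)\le1$ on the cube,
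\begin{equation}\label{eq:trunc}
\Big|\prod_lu_l-\mathcal T(u;v)\Big|\le2^n\osc(x)^m.
\end{equation}

First write $M=\prod_lu_l$ and replace it with $\mathcal T(u;x_1,\dots,x_1)$. The result is a combination of monomials $x_1^{n'}M'$, where $M'$ is a monomial in $x_2,\dots,x_k$ of total degree $n-n'\le t$.

For each such monomial, choose $v_1,\dots,v_{n'}$ from $x_2,\dots,x_k$ so that $M'v_1\cdots v_{n'}$ is estimable. This is possible because $n\le(k-1)t$; for definiteness, always take the first available variable. Replace $x_1^{n'}M'$ with $\mathcal T(x_1,\dots,x_1;v)M'$. The new polynomial has degree at most $t$ in $x_1$. In every other variable, its degree is at most that of $M'v_1\cdots v_{n'}$. So it is estimable.

Call the result of the two replacements $[M]$. Its coefficients have absolute sum at most $3^n\cdot3^n$. By~\eqref{eq:trunc}, its error is at most $(2^n+3^n2^n)\osc(x)^m\le9^n\osc(x)^m$. \qed

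\subsection{Bias and variance of the characteristic function estimate}

Suppose that all $s_l\le1$. For $k\ge3$ and $\nu\in\cN_{j,k}$, Equation~\eqref{eq:block} gives $|\theta^\nu|\le s_j^m(\tau t)^{|\nu|}$ and $|\nu|>(k-2)t\ge km/6$. Since $e(18\tau)^{1/6}<1/4$,
\begin{equation}\label{eq:size}
\sum_{\nu\in\cN_{j,k}}18^{|\nu|}\frac{|\theta^\nu|}{\nu!}\le s_j^m(18\tau)^{km/6}\sum_{\nu\in\mathbb Z_{\ge0}^k}\frac{t^{|\nu|}}{\nu!}
=s_j^m(18\tau)^{km/6}e^{kt}\le s_j^m4^{-km}.
\end{equation}
We will also use
\begin{equation}\label{eq:series}
\sum_{k\ge3}k^m2^{-km}\le\sum_{k\ge3}k^24^{-k}=\frac{13}{54}<\frac14.
\end{equation}

\begin{lemma}(Bias)\label{lem:bias}
For every path and every complex $\omega$ with $|\omega|\le\tau t/\Lambda$,
\[
\big|e^{-\ii\omega\delta}\,\E_pG(\omega)-1\big|\le\Big(\frac{|\omega|\Lambda}{\tau t}\Big)^me^{1+V/Q}.
\]
\end{lemma}

\begin{proof}
Let $r_j:=P_j/\Phi_j$. Then $r_j=1$ for $j\le0$, and the left side is $|r_d-1|$. Put
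\[
\alpha_{j,k}:=B_{j,k}\frac{\Phi_{j-k}}{\Phi_j},\qquad
\eta_j:=\sum_k\alpha_{j,k}-1=\sum_{k\ge3}(B_{j,k}-H_{j,k})\frac{\Phi_{j-k}}{\Phi_j},
\]
where the last equality is~\eqref{eq:renewal}. Let $o_{j,k}:=\osc(x_{j-k+1},\dots,x_j)^m$. We have $|\Phi_{j-k}/\Phi_j|\le e^{k\tau t}\le2^{km}$. So Lemma~\ref{lem:borrow} and~\eqref{eq:size} give
\begin{equation}\label{eq:alpha}
|\alpha_{j,k}|\le2^{-km}\quad(k\ge3),\qquad|\eta_j|\le s_j^m\sum_{k\ge3}2^{-km}o_{j,k}.
\end{equation}

By~\eqref{eq:P}, $r_j=\sum_k\alpha_{j,k}r_{j-k}$, that is,
\[
r_j-r_{j-1}=\eta_jr_{j-1}+\sum_{k\ge3}\alpha_{j,k}(r_{j-k}-r_{j-1}).
\]
Let $D_j:=\sum_{l\le j}|r_l-r_{l-1}|$. Then $|r_{l-1}|\le1+D_{l-1}$ and $\sum_{l\le j}|r_{l-k}-r_{l-1}|\le kD_j$. Summing the last display and using~\eqref{eq:series} and~\eqref{eq:alpha},
\[
D_j\le\sum_{l=1}^j|\eta_l|(1+D_{l-1})+\tfrac14D_j.
\]
By induction, $1+D_j\le\prod_{l=1}^j(1+2|\eta_l|)$. Therefore
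\begin{equation}\label{eq:gronwall}
|r_d-1|\le\exp\Big(2\sum_j|\eta_j|\Big)-1.
\end{equation}

It remains to sum the $\eta_j$. By H\"older's inequality, $o_{j,k}\le k^{m-1}\sum_{l=j-k+2}^j|x_l-x_{l-1}|^m$. Hence $\sum_jo_{j,k}\le k^m(V+1)$, where the extra $1$ covers the step from $x_0=0$ to $x_1$. For the $Q$ largest weights we use $o_{j,k}\le1$, and for the others we use $|w_j|^m\le\Lambda^m/Q$. This gives
\[
\sum_j|w_j|^mo_{j,k}\le\Lambda^m\Big(1+\frac{k^m(V+1)}Q\Big)\le2k^m\Lambda^m(1+V/Q).
\]
With $u:=(|\omega|\Lambda/(\tau t))^m\le1$, Equations~\eqref{eq:series} and~\eqref{eq:alpha} now yield $2\sum_j|\eta_j|\le u(1+V/Q)$. Insert this in~\eqref{eq:gronwall}, and use $e^{uy}-1\le ue^y$ for $y\ge0$.
\end{proof}

\begin{lemma}(Second Moment)\label{lem:var}
For real $\omega$ with $|\omega|\le\tau t/\|w\|_\infty$,
\[
\E_p|G(\omega)|^2\le\exp\Big(\frac{2\omega^2\|w\|_2^2}{\tau^2t}\Big).
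\]
\end{lemma}

\begin{proof}
Write $\|U\|_*:=(\E_p|U|^2)^{1/2}$. The statistics $\widehat B_{j,k}$ and $\widehat P_{j-k}$ use disjoint waves, so they are conditionally independent, and
\[
\|\widehat P_j\|_*\le\sum_k\|\widehat B_{j,k}\|_*\|\widehat P_{j-k}\|_*.
\]
It suffices to show that $\sum_k\|\widehat B_{j,k}\|_*\le e^{ts_j^2}$. Induction then gives $\|\widehat P_d\|_*\le\exp(t\sum_js_j^2)$, which is the claim.

Since $\|Y_{jr}-\frac12\|_*\le2$, the statistic for an estimable monomial of degree $n$ has norm at most $2^n$. Lemma~\ref{lem:borrow} and~\eqref{eq:size} thus give $\sum_{k\ge3}\|\widehat B_{j,k}\|_*\le s_j^2/4$.

The remaining term is $B(x_j):=B_{j,1}=\sum_{n\le t}(\theta_jx_j)^n/n!$. A symmetric multi-affine polynomial is determined by its restriction to the diagonal, so
\[
\widehat B=\sum_{n=0}^t\frac{B^{(n)}(x_j)}{n!\binom tn}\sum_{|S|=n}\prod_{r\in S}(Y_{jr}-p_j).
\]
The products are orthogonal and have norm at most $1$. As $\theta_j$ is imaginary, Taylor's theorem gives $|B^{(n)}(x_j)|\le|\theta_j|^n+|\theta_j|^m/(m-n)!$. By Minkowski's inequality and $n!\binom tn\ge(t/e)^n$,
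\[
\|\widehat B\|_*\le\Big(\sum_{n=0}^t\frac{|\theta_j|^{2n}}{n!^2\binom tn}\Big)^{1/2}+\sum_{n=0}^t\frac{|\theta_j|^m}{n!(m-n)!}
\le\exp\Big(\frac{e|\theta_j|^2}{2t}\Big)+\frac{(2|\theta_j|)^m}{m!}.
\]
The first term is at most $e^{ts_j^2/2}$, and the second is at most $(2e\tau s_j)^m\le s_j^2/4$. Finally, $e^{ts_j^2/2}+s_j^2/2\le e^{ts_j^2}$.
\end{proof}

\subsection{From characteristic functions to distributions}

For one individual, let $J(u):=\mathbf 1\{\delta\le u\}$. Let $\bar J$ be its average over the sample, which is the unobserved empirical distribution function of the true changes.

\begin{lemma}\label{lem:band}
There is an absolute constant $C_1$ such that, for $R\in\cR_Q$ and $h\ge3\rho_Q/\tau$,
\[
\E\big(\|\bar F_h-\bar J\|-C_1h\big)_+\le CAN^{-3/4}.
\]
\end{lemma}

\begin{proof}
Let $J_h(u):=\int_{-\infty}^{(u-\delta)/h}K$. Then
\begin{equation}\label{eq:smooth}
\int_{\mathbb R}|J_h-J|^2\le\int_{\mathbb R}|J_h-J|=h\int|v|K(v)\,dv.
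\end{equation}
Because $G(0)=1$,
\begin{equation}\label{eq:inversion}
(F_h-J_h)(u)=\frac{\ii}{2\pi}\int e^{-\ii\omega u}\phi(h\omega)\frac{G(\omega)-e^{\ii\omega\delta}}{\omega}\,d\omega.
\end{equation}

\emph{Bias.} Let $r(\omega):=e^{-\ii\omega\delta}\E_pG(\omega)$. Since $h\ge3\Lambda/(\tau t)$ and $m\ge2$, Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:r}
|r(\omega)-1|\le|h\omega|^2e^{1+V/Q}\qquad(\omega\in\mathbb C,\ |h\omega|\le3).
\end{equation}
The entire function $b(y):=(r(y/h)-1)/y$ is therefore bounded by $Ce^{V/Q}$ on $|y|\le3$. By Cauchy's estimates, so are its first two derivatives on $[-1,1]$. By~\eqref{eq:inversion},
\[
(\E_pF_h-J_h)(\delta+hv)=\frac{\ii}{2\pi}\int e^{-\ii yv}\phi(y)b(y)\,dy.
\]
Two integrations by parts bound this by $Ce^{V/Q}/(1+v^2)$. Together with~\eqref{eq:smooth}, we have shown that
\begin{equation}\label{eq:L1bias}
\int_{\mathbb R}|\E_pF_h-J|\le Che^{V/Q}\qquad\text{whenever }h\ge3\Lambda/(\tau t).
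\end{equation}
Averaging over $R\in\cR_Q$ gives $\|\E(\bar F_h-\bar J)\|\le C_0h$.

\emph{Fluctuation.} Let $\omega$ be real with $|h\omega|\le1$. Since $h\ge3\|w\|_2/(\tau\sqrt{t\log N})$, Lemma~\ref{lem:var} gives
\[
\E_p|G(\omega)|^2\le N^{(h\omega)^2/4}\le1+(h\omega)^2N^{1/4}.
\]
Combining this with~\eqref{eq:r},
\[
\E_p|G-e^{\ii\omega\delta}|^2=\E_p|G|^2-1-2\operatorname{Re}(r-1)\le(h\omega)^2\big(N^{1/4}+2e^{1+V/Q}\big).
\]
Plancherel's theorem in~\eqref{eq:inversion}, together with~\eqref{eq:smooth}, now gives $\E\int_{\mathbb R}|F_h-J|^2\le ChN^{1/4}$. Let $\Xi:=\|\bar F_h-\bar J-\E(\bar F_h-\bar J)\|$. The interval $I$ has length $A$ and the individuals are independent, so Cauchy--Schwarz gives
\[
\E\,\Xi^2\le CAhN^{-3/4}.
\]
Finally, $\|\bar F_h-\bar J\|\le C_0h+\Xi\le(C_0+1)h+\Xi^2/h$. Take $C_1:=C_0+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $A/\sqrt N\le\rho_1\le\rho_Q\le3A$. So there is a least $l^*\in\{0,\dots,\bar l\}$ with $h_{l^*}\ge3\rho_Q/\tau$, and it satisfies $h_{l^*}\le6\rho_Q/\tau$. For $l\ge l^*$, let $\varepsilon_l:=(\|\bar F_{h_l}-\bar J\|-C_1h_l)_+$.

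For $l^*\le l<\bar l$, we have $\|\bar F_{h_l}-\bar F_{h_{l+1}}\|\le3C_1h_l+\varepsilon_l+\varepsilon_{l+1}$. Clipping therefore changes this difference by at most $\varepsilon_l+\varepsilon_{l+1}$ in norm. Without clipping, these differences and $\bar F_{h_{\bar l}}$ sum to $\bar F_{h_{l^*}}$. The clipped terms with $l<l^*$ have total norm at most $3C_1h_{l^*}$. Hence
\[
\|\widetilde F-\bar J\|\le4C_1h_{l^*}+3\sum_{l\ge l^*}\varepsilon_l.
\]
Let $F$ be the distribution function of $\Delta_R$. Each $\bar J(u)$ has mean $F(u)$ and variance at most $1/(4N)$, so $\E\|\bar J-F\|\le A/(2\sqrt N)$. By Lemma~\ref{lem:band},
\[
\E\|\widetilde F-F\|\le C\rho_Q+C(\bar l+1)AN^{-3/4}+\frac A{2\sqrt N}\le C\rho_Q.
\]
Truncation to $[0,1]$ and increasing rearrangement are contractions of $L^1(I)$ that fix $F$. Thus $W_1(\hDelta,\Delta_R)\le\|\widetilde F-F\|$. The bound for the magnitude follows from~\eqref{eq:compare}.
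\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Take $Q=d$, so that $\Lambda=\|w\|_m$ and $V/Q\le1$ for every path. Take $h=3\Lambda/(\tau t)$, and extend $f$ to a 1-Lipschitz function on $\mathbb R$. The function $x\mapsto\E_p\int f(u)F_h'(u)\,du$ is an estimable polynomial. By integration by parts, it differs from $f(\delta)$ by at most $\int_{\mathbb R}|\E_pF_h-J|$. By~\eqref{eq:L1bias}, this is at most $C\|w\|_{t+1}/t$.
\end{proof}

\end{document}
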